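# When Can a Single Sample Path Be Reused? An Exact Threshold for Off-Policy Search with Eligibility Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joseph and Bhatnagar search a class of policies by running off-policy LSTD(λ) for every candidate on one stored trajectory. The convergence theory of this estimator concerns a policy fixed in advance, whereas a search chooses its candidates by looking at the trajectory. We determine exactly when the estimates converge uniformly over the class. Every policy class has a combinatorial *splitting number* σ, and uniform convergence holds in every ergodic environment if and only if γλσ < 1. If γλσ > 1, there is a geometrically mixing environment in which, infinitely often, every near-maximizer of the estimated objective is suboptimal by a fixed amount. Below the threshold we find the exact worst-case exponent of uniform convergence for classes with polynomial covering numbers. We also show that log σ is the minimax regret per round of the class under logarithmic loss, so that online learnability, and not VC dimension, governs the reuse of a path. For Gibbs policies on m actions, the critical value of γλ is 1 for bounded parameters, 1/(1 + 1/2 + ⋯ + 1/m) for one unrestricted parameter, and 1/m for two or more.

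## 1 Summary of Notation

The action set $\mathbb A$ has $m\ge2$ elements. For a vector or matrix, $\|\cdot\|$ is the largest absolute value of an entry. We fix $\gamma\in(0,1)$ and $\lambda\in(0,1]$, and put $\beta\triangleq\gamma\lambda$.

Let $\mathbb Y$ be a set of *contexts*. A *tree* $\tau$ of depth $k$ assigns a context to every word over $\mathbb A$ of length less than $k$. For a function $f(a|y)$ and a word $\omega\in\mathbb A^k$, we write
$$f(\omega|\tau)\triangleq\prod_{i=1}^k f\big(\omega_i\,|\,\tau(\omega_{<i})\big).$$
The *type* of a word is the empirical distribution of its letters, and KL denotes relative entropy.

## 2 Introduction and Preliminaries

Consider a Markov decision process (MDP) $(\mathbb S,\mathbb A,R,P)$ with prediction features $\phi:\mathbb S\to\mathbb R^{k_1}$. Policies see the state through its policy features, that is, through a context $\psi(s)\in\mathbb Y$. A policy is thus a kernel $\pi(a|y)$. We fix a nonempty class $\Pi$ of target policies and a behaviour policy $\pi_b$. The main example in [1] is the Gibbs class
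$$\pi_w(a|y)\propto\exp(w^\top y_a),\qquad w\in\mathbb W\subseteq\mathbb R^{k_2},$$
for which we take as contexts all arrays $y=(y_a)_{a\in\mathbb A}$ with $\|y_a\|\le1$.

⊛ **Assumption (A1)** *There is $B<\infty$ with $\pi_b(a|y)\ge1/B$ for all $a$ and $y$.*

An *environment* is an MDP together with maps $\phi$ and $\psi$ satisfying the following.

⊛ **Assumption (A2)** *The set $\mathbb S$ is finite or countable, $|R|\le1$ and $\|\phi\|\le1$. The behaviour chain $P_b$ is irreducible, aperiodic and positive recurrent, with stationary distribution $\nu$.*

The behaviour trajectory $(s_t,a_t,r_t)_{t\ge0}$ starts from $\nu$. Since $\nu>0$, almost sure statements then hold from every initial state.

An environment is *geometrically mixing*, with mixing time $T\ge1$, if
$$\sum_s\nu(s)\,\|P_b^j(s,\cdot)-\nu\|_{TV}\le2e^{-j/T}\quad\text{for all }j.$$
Such a $T$ exists whenever the return time to some state has an exponential moment [18, Chapter 15].

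### 2.1 Off-Policy Prediction with Eligibility Traces

For a target policy $\pi$, let $\rho_t=\pi(a_t|\psi(s_t))/\pi_b(a_t|\psi(s_t))$ and $\phi_t=\phi(s_t)$. Off-policy LSTD(λ), with the trace indexed as in [2], computes
$$e_0=\phi_0,\qquad e_{t+1}=\beta\rho_te_t+\phi_{t+1},$$
$$A_n^\pi=\frac1n\sum_{t<n}e_t(\phi_t-\gamma\rho_t\phi_{t+1})^\top,\qquad b_n^\pi=\frac1n\sum_{t<n}\rho_tr_te_t,\qquad x_n^\pi=(A_n^\pi)^{-1}b_n^\pi.$$
With $\Phi$ the feature matrix, $D^\nu=\mathrm{diag}(\nu)$ and $R^\pi$ the expected reward, the population counterparts are
$$A^\pi=\Phi^\top D^\nu(I-\beta P_\pi)^{-1}(I-\gamma P_\pi)\Phi,\qquad b^\pi=\Phi^\top D^\nu(I-\beta P_\pi)^{-1}R^\pi,$$
and $x^\pi=(A^\pi)^{-1}b^\pi$. We write $V^\pi$ for the discounted value function.

An environment is *well posed* if all $A^\pi$ are invertible and $\sup_{\pi\in\Pi}\|(A^\pi)^{-1}\|<\infty$. When $A_n^\pi$ is singular, we set $\|x_n^\pi-x^\pi\|=\infty$.

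### 2.2 The Problem of Interest

For a continuous performance function $L:\mathbb R\to\mathbb R$, the objective optimized in [1] and its plug-in estimate are
$$J(\pi)=\sum_s\nu(s)L(\phi(s)^\top x^\pi),\qquad J_n(\pi)=\frac1n\sum_{t<n}L(\phi_t^\top x_n^\pi).$$

**Problem Statement:** For which $\Pi$, $\gamma$ and $\lambda$ does
$$\mathcal E_n\triangleq\sup_{\pi\in\Pi}\big\|[A_n^\pi,b_n^\pi]-[A^\pi,b^\pi]\big\|$$
tend to zero in every environment, and when does maximizing $J_n$ lead to maximizers of $J$?

### 2.3 Motivation

The algorithm of [1] evaluates every candidate on the same path, and earlier evaluations determine later candidates. Its analysis invokes Yu's theorem [2], which gives almost sure convergence for each fixed policy in a finite MDP. The exceptional null set may depend on the policy, and there is a continuum of policies. The traces can also be unbounded, with unbounded variance, so uniform laws for bounded function classes do not apply. Recent convergence theorems for unmodified off-policy traces still fix the target policy [3], and the rate in [4] is for on-policy data.

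Uniform guarantees are known in other settings: with a simulator and a truncated horizon [5], for one-step losses on a single path [6], and for episodic tabular models [7]. The closest work is that of Peshkin and Mukherjee [8]. They noticed that the minimax log-loss regret of a policy class bounds its likelihood ratios when the sampling policy is tailored to the class. Their results are upper bounds for independent episodes of fixed length. In interactive learning, counts of trajectories in trees appear as the spanning capacity [9], and the Littlestone dimension gives regret lower bounds [10]. We know of no earlier necessary and sufficient condition for reusing a path with eligibility traces.

We borrow the following tools. The sum $Z_{k,1}$ below is the contextual Shtarkov sum of Liu, Attias and Roy [11]. Lemma 1 adapts Littlestone's rank argument [12] and the tree versions of the Sauer–Shelah lemma [13, 14]. For deterministic classes and $p=1$, the growth bound in Theorem 1 is essentially the list lemma of [13]. Truncation of the trace is used in [2], and the role of an integrable envelope in uniform laws is classical [15].

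**Goal of the Paper:** *To characterize, for an arbitrary class of randomized policies and a given behaviour policy, the values of $\gamma\lambda$ for which one sample path can be reused, and to describe what happens on each side of the threshold.*

## 3 The Proposed Criterion

### 3.1 Choice of the Policy Class

For $p\in[1,2]$, put
$$f_\pi(a|y)=\pi(a|y)^p\,\pi_b(a|y)^{1-p}\in[0,B].$$
A subclass $\Gamma\subseteq\Pi$ *splits* a vector $u\in[0,\infty)^{\mathbb A}$ *to depth $k$* if there is a tree $\tau$ of depth $k$ with the following property: for every $\omega\in\mathbb A^k$, some $\pi\in\Gamma$ satisfies
$$f_\pi(\omega_i|\tau(\omega_{<i}))\ge u(\omega_i),\qquad 1\le i\le k.$$
Define
$$\sigma_p\triangleq\sup\Big\{\sum_au(a):\Pi\text{ splits }u\text{ to every depth}\Big\},\qquad Z_{k,p}(\Gamma)\triangleq\sup_\tau\sum_{\omega\in\mathbb A^k}\sup_{\pi\in\Gamma}f_\pi(\omega|\tau),$$
with $Z_{k,p}(\emptyset)=0$, and write $Z_{k,p}=Z_{k,p}(\Pi)$.

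The **splitting number** of $\Pi$ is $\sigma\triangleq\sigma_1$. It lies in $[1,m]$ and does not depend on $\pi_b$.

**Lemma 1.** *Fix $p$ and $\epsilon>0$. There is an integer-valued function $\mathrm{rk}$ on subclasses of $\Pi$, equal to $-1$ on the empty class and nonnegative otherwise, with the following property. For every nonempty $\Gamma$ and every context $y$, there is $v\in[0,\infty)^{\mathbb A}$ such that $\sum_av(a)\le\sigma_p+m\epsilon$ and each class*
$$\Gamma_a=\{\pi\in\Gamma:f_\pi(a|y)\ge v(a)\}$$
*has smaller rank than $\Gamma$.*

*Proof:* Let $U$ be the finite set of $u\in(\epsilon\mathbb Z\cap[0,B])^{\mathbb A}$ with $\sum_au(a)>\sigma_p$. For $u\in U$ and nonempty $\Gamma$, let $d_u(\Gamma)\ge0$ be the largest depth to which $\Gamma$ splits $u$. It is finite and nondecreasing in $\Gamma$. Put $\mathrm{rk}(\Gamma)=\sum_{u\in U}d_u(\Gamma)$.

Given $\Gamma$ and $y$, let $u(a)$ be the largest multiple of $\epsilon$ for which $\Gamma^a=\{\pi\in\Gamma:f_\pi(a|y)\ge u(a)\}$ has the same rank as $\Gamma$. Then $0\le u(a)\le B$.

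Suppose that $u\in U$. Monotonicity gives $d_u(\Gamma^a)=d_u(\Gamma)$ for all $a$. Joining the corresponding $m$ trees under a root labelled $y$ shows that $\Gamma$ splits $u$ to depth $d_u(\Gamma)+1$, a contradiction. Hence $\sum_au(a)\le\sigma_p$, and $v(a)=u(a)+\epsilon$ has the required property. ∎

**Theorem 1.** *Let $p\in[1,2]$.*

*(i) We have $Z_{k,p}\ge\sigma_p^k$ for all $k$, and $Z_{k,p}^{1/k}\to\sigma_p$.*

*(ii) If $\sigma=1$, then $\sigma_p=\sigma_p^\circ\triangleq\sup_{\pi\in\Pi}\sup_y\sum_af_\pi(a|y)$.*

*Proof:* A tree witnessing that $\Pi$ splits $u$ gives $Z_{k,p}\ge(\sum_au(a))^k$. This proves the lower bound in (i).

For the upper bound, let $z(k,j)$ be the supremum of $Z_{k,p}(\Gamma)$ over classes of rank at most $j$. Thus $z(k,-1)=0$ and $z(0,j)\le1$. Given such a class and a tree with root $y$, cover $\Gamma$ by the classes $\Gamma_a$ of Lemma 1 and the remainder $\Gamma'$. With $\theta=\sigma_p+m\epsilon$, we have
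$$\sum_a\sup_{\pi\in\Gamma'}f_\pi(a|y)\le\theta.\tag{1}$$
For each $\Gamma_a$ the corresponding sum is at most $mB$. Separating the first action therefore gives
$$z(k,j)\le\theta\,z(k-1,j)+m^2B\,z(k-1,j-1).$$
By induction, $z(k,j)\le\sum_{i\le j}\binom ki(m^2B)^i\theta^{k-i}$. Taking $j=\mathrm{rk}(\Pi)$ yields $\limsup_kZ_{k,p}^{1/k}\le\theta$. Letting $\epsilon\to0$ proves (i).

For (ii), repeat the argument with the rank, the vector $v$ and the classes $\Gamma_a$ that Lemma 1 supplies for the exponent $1$. Every $\pi\in\Gamma'$ now satisfies $\pi(\cdot|y)\le v$, where $\sum_av(a)\le1+m\epsilon$. If $\Gamma'$ is nonempty, fix $\pi_0\in\Gamma'$. The map $t\mapsto t^p\pi_b(a|y)^{1-p}$ is increasing and $2B$-Lipschitz on $[0,1]$, so
$$\sup_{\pi\in\Gamma'}f_\pi(a|y)\le f_{\pi_0}(a|y)+2B\big(v(a)-\pi_0(a|y)\big).$$
Thus (1) holds with $\theta=\sigma_p^\circ+2Bm\epsilon$, and $\sigma_p\le\sigma_p^\circ$ follows. Constant trees give the reverse inequality. ∎

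*Remark 1.* The main theorem of [11] identifies $\log Z_{k,1}$ with the minimax regret against $\Pi$ over $k$ rounds of sequential prediction under logarithmic loss. Theorem 1 therefore gives a combinatorial formula, $\log\sigma$, for the limiting regret per round. In particular, $\sigma=1$ exactly when the regret is sublinear.

### 3.2 Estimation of the Objective Function

Write $\rho_{t,k}=\rho_t\cdots\rho_{t+k-1}$ and $\bar\rho_{t,k}=\sup_{\pi\in\Pi}\rho_{t,k}$. Each $\rho_{t,k}$ has mean one. The next lemma controls the supremum.

**Lemma 2.** *In every environment, $\mathbb E[\bar\rho_{t,k}^{\,p}]\le Z_{k,p}$.*

*Proof:* Realize $s_{i+1}$ as a function of $(s_i,a_i,U_i)$, where the $U_i$ are independent uniform variables, independent also of the initial state and of the randomness used to draw actions. Condition on $s_t$ and $(U_i)_{i\ge t}$. The contexts from time $t$ onward are then functions of the preceding actions, so they form a tree $\tau$. The word $\omega$ has conditional probability $\pi_b(\omega|\tau)$. The conditional expectation of $\bar\rho_{t,k}^{\,p}$ is therefore $\sum_\omega\sup_\pi f_\pi(\omega|\tau)$. ∎

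**Theorem 2.** *For every policy class $\Pi$, the following are equivalent.*

*(i) $\gamma\lambda\sigma<1$.*

*(ii) In every environment, $\mathcal E_n\to0$ almost surely.*

*(iii) In every well-posed environment, $\sup_{\pi\in\Pi}\|x_n^\pi-x^\pi\|\to0$ almost surely.*

*Proof:* (i)⇒(ii). Put
$$F_{t,k}^\pi=\rho_{t,k}\,\phi_t\big[(\phi_{t+k}-\gamma\rho_{t+k}\phi_{t+k+1})^\top,\ \rho_{t+k}r_{t+k}\big].$$
Then $\|F_{t,k}^\pi\|\le2B\bar\rho_{t,k}\le2B^{k+1}$ and $\|\mathbb EF_{t,k}^\pi\|\le2$. Expanding the trace and the resolvent gives
$$[A_n^\pi,b_n^\pi]=\sum_{k\ge0}\frac{\beta^k}n\sum_{t<n-k}F_{t,k}^\pi,\qquad[A^\pi,b^\pi]=\sum_{k\ge0}\beta^k\,\mathbb EF_{0,k}^\pi.\tag{2}$$

The matrix $F_{t,k}^\pi$ is a function of the window $(s_t,a_t,\dots,s_{t+k+1})$, which takes countably many values. By the ergodic theorem and Scheffé's lemma, the empirical law of the windows converges in total variation. Each term of (2) therefore converges uniformly in $\pi$.

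By Lemma 2 and Theorem 1, the stationary sequence $\sum_{k>K}\beta^k\bar\rho_{t,k}$ is integrable. Applying the ergodic theorem to it gives
$$\limsup_n\mathcal E_n\le\sum_{k>K}\beta^k(2BZ_{k,1}+2).$$
The right side tends to zero as $K\to\infty$.

(ii)⇒(iii). Both $(A^\pi)^{-1}$ and $b^\pi$ are uniformly bounded. Hence $\sup_\pi\|x_n^\pi-x^\pi\|=O(\mathcal E_n)$ once $\mathcal E_n$ is small.

(iii)⇒(i). Take trees $\tau_K$ of depth $K\ge1$ and probabilities $q_K>0$ with $\sum_KKq_K<\infty$. They define a *forest environment* as follows. From a state $o$ with an arbitrary context, move to the root of $\tau_K$ with probability $q_K$. Descend that tree according to the next $K$ actions, the last of which leads back to $o$. The nodes are distinct states, and their labels are their contexts. Set $\phi\equiv1$ and $R\equiv1$. Then
$$A^\pi=\frac{1-\gamma}{1-\beta},\qquad x^\pi=\frac1{1-\gamma}$$
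for every $\pi$, so the environment is well posed.

Suppose that $\beta\sigma\ge1$. For each $K$, choose a vector $u_K$ that $\Pi$ splits to every depth and that satisfies $(\beta\sum_au_K(a))^j\ge1/2$ for all $j\le K$. Let $\tau_K$ be a witnessing tree, and take $q_K\propto K^{-3}$. For an excursion that follows the word $\omega$ in $\tau_K$, put
$$\xi_i=\frac{\beta\,u_K(\omega_i)}{\pi_b(\omega_i|\tau_K(\omega_{<i}))},\qquad Y=\sum_{1\le i\le j\le K}\xi_i\cdots\xi_j.$$
Given $K$ and the earlier actions, $\xi_i$ has mean $\beta\sum_au_K(a)$. Hence $\mathbb E[Y|K]\ge K^2/4$ and $\mathbb EY=\infty$. The values $Y_N$ of successive excursions are i.i.d., so $\limsup_NY_N/N=\infty$ by the Borel–Cantelli lemma.

Let $n$ be the time at which the $N$th excursion ends, so that $n\sim N/\nu(o)$. Some policy has $\beta\rho\ge\xi_i$ at the $i$th tree step of that excursion, for every $i$. All terms of $b_n^\pi$ are nonnegative, so this policy has $nb_n^\pi\ge Y_N$. Thus $\limsup_n\sup_\pi b_n^\pi=\infty$.

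Summing the trace recursion gives $\sum_{t<n}e_t\le n+\beta nb_n^\pi$, and so $A_n^\pi\le1+(\beta-\gamma)b_n^\pi\le1$. When $b_n^\pi>0$, the estimate $x_n^\pi$ is therefore undefined, negative, or at least $b_n^\pi$. This contradicts (iii). ∎

**Corollary 1.** *Consider a well-posed environment, and suppose that $\gamma\lambda\sigma<1$ or that $\mathbb S$ is finite. Then, almost surely, $\sup_\pi|J_n(\pi)-J(\pi)|\to0$. Every data-dependent sequence with $J_n(\pi_n)\ge\sup_\pi J_n(\pi)-o(1)$ satisfies $J(\pi_n)\to\sup_\pi J(\pi)$.*

*Proof:* If a class has an $\epsilon$-net of size $N$ in the supremum norm, then $Z_{k,1}\le N(1+m\epsilon)^k$. Totally bounded classes therefore have $\sigma=1$. When $\mathbb S$ is finite, the restriction of $\Pi$ to $\psi(\mathbb S)$ is totally bounded, so Theorem 2 applies in both cases. The claims follow from the boundedness of $x^\pi$, the uniform continuity of $L$ on compact sets, and the convergence of the empirical state distribution in total variation. ∎

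*Remark 2.* For bounded $L$, the same argument covers the running average $n^{-1}\sum_{t<n}L(\phi_{t+1}^\top x_t^\pi)$ used in [1]. This justifies the reuse of the path in their finite setting, provided it is well posed. We make no claim about their cross entropy optimizer.

### 3.3 Behaviour of the Search Above the Threshold

Estimates that fail to converge uniformly might still select a good policy. We now show that the selection also fails, for every class. We need a result of Kesten [16], whose proof we include for completeness.

**Lemma 3.** *If $X_j\ge1$ are i.i.d. with infinite mean, then $\limsup_NX_N/\sum_{j<N}X_j=\infty$ almost surely.*

*Proof:* Let $M(v)=\mathbb E\min(X_1,v)$ and $\chi(v)=v/M(v)$. On $[1,\infty)$, the function $\chi$ is continuous, nondecreasing and unbounded, with $\chi(1)=1$. The variables $\min(X_1,v)/M(v)$ have mean one, tend to zero as $v\to\infty$, and are bounded by $\chi(X_1)$. Dominated convergence therefore forces $\mathbb E\chi(X_1)=\infty$.

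Fix $C\ge1$ and choose $v_N$ with $\chi(v_N)=2CN$. Then $\sum_N\mathbb P(X_1>v_N)=\infty$. Markov's inequality, applied after truncation at $v_N$, gives $\mathbb P(\sum_{j<N}X_j>v_N/C)\le1/2$. The events
$$\Omega_N=\Big\{X_N>v_N,\ \sum_{j<N}X_j\le v_N/C\Big\}$$
thus satisfy $\sum_N\mathbb P(\Omega_N)=\infty$ and $\mathbb P(\Omega_N\cap\Omega_{N'})\le4\mathbb P(\Omega_N)\mathbb P(\Omega_{N'})$ for $N\ne N'$. By the Kochen–Stone lemma, the upper limit is at least $C$ with positive probability. By the Hewitt–Savage law, this probability is one. ∎

**Theorem 3.** *Suppose that $\gamma\lambda\sigma>1$. There are a geometrically mixing, well-posed environment with the single feature $\phi=I_{\{o\}}$, a policy $\pi^*\in\Pi$ and a number $\Delta>0$ with the following property. Almost surely, for infinitely many $n$, we have $0<\sup_{\pi'}x_n^{\pi'}<\infty$, and every $\pi\in\Pi$ with $x_n^\pi\ge\frac12\sup_{\pi'}x_n^{\pi'}$ satisfies*
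$$x^\pi\le x^{\pi^*}-\Delta\qquad\text{and}\qquad V^\pi(o)\le V^{\pi^*}(o)-\Delta.$$

For $L(x)=x$, the objectives $J_n(\pi)$ and $J(\pi)$ at these times are positive multiples of $x_n^\pi$ and $x^\pi$. Even approximate maximization of $J_n$ is therefore inconsistent.

*Proof:* Since $\sigma>1$, the class contains two distinct policies. Choose $\pi^\pm\in\Pi$, a context $y^*$ and an action $a^*$ with
$$\pi^\pm(a^*|y^*)=\mu\pm3\Delta,\qquad\Delta>0.$$
Fix an integer $g$ so large that
$$\epsilon_0\triangleq\frac{\gamma^g}{1-\gamma}\le\frac\Delta4,\qquad m\log(g+1)+\log64\le2g\Delta^2.\tag{3}$$
Choose $\zeta\in(0,1)$ with $\zeta\beta\sigma>1$, probabilities $q_K\propto\zeta^K$, and trees $\tau_K$ with $\sum_\omega\sup_\pi\pi(\omega|\tau_K)\ge\sigma^K/2$.

A *prefix* is a triple $\alpha=(a,K,\omega)$ with $a\in\mathbb A$ and $\omega\in\mathbb A^K$. Put $\pi(\alpha)=\pi(a|y^*)\pi(\omega|\tau_K)$, and for $z\in\mathbb A^g$ put $\pi(z)=\prod_i\pi(z_i|y^*)$. For each prefix choose:

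- a policy $\pi_\alpha\in\Pi$ with $\pi_\alpha(\alpha)\ge\frac12\sup_\pi\pi(\alpha)$;
- a word $z_\alpha\in\mathbb A^g$ whose type $Q_\alpha$ is a most probable type for $g$ independent draws from $\pi_\alpha(\cdot|y^*)$.

There are at most $(g+1)^m$ types, and a type $Q$ has probability at most $e^{-g\mathrm{KL}(Q\|Q')}$ under draws from $Q'$ [17, Chapter 11]. Hence
$$g\,\mathrm{KL}\big(Q_\alpha\|\pi_\alpha(\cdot|y^*)\big)\le m\log(g+1),\qquad\pi_\alpha(z_\alpha)\ge m^{-g}(g+1)^{-m}.\tag{4}$$

We also have
$$\sum_\alpha q_K\beta^K\pi_\alpha(\alpha)\ge\frac14\sum_Kq_K(\beta\sigma)^K=\infty.$$
If this series diverges on $\{\alpha:Q_\alpha(a^*)\le\mu\}$, call that set $\mathcal G$, put $\pi^*=\pi^+$, and let the reward at $o$ be $I_{\{a=a^*\}}$. Otherwise let $\mathcal G$ be its complement, put $\pi^*=\pi^-$, and let the reward at $o$ be $I_{\{a\ne a^*\}}$. Write $h(\pi)$ for the expected reward of $\pi$ at $o$.

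An excursion of the environment has three stages, and the state records the excursion so far.

1. At $o$, whose context is $y^*$, one action is taken. Then $K$ is drawn with probability $q_K$, and $K$ actions are taken along $\tau_K$. This determines a prefix $\alpha$.
2. Next, $g$ actions are taken in context $y^*$. If $\alpha\in\mathcal G$ and these actions spell $z_\alpha$, the last one earns a bonus of $1$.
3. Further actions are taken in context $y^*$. After each one, consider the product of the factors $\beta\rho_t$ over the excursion so far. If its supremum over $\Pi$ is at most $\lambda/2$, the chain returns to $o$ with probability $1/2$.

All other rewards are zero.

*Observation 1: The environment is geometrically mixing.* Suppress the return to $o$, and let $M_\ell$ be the supremum in stage 3 after $\ell$ steps. Grouping words by type gives $\sum_{z\in\mathbb A^\ell}\sup_\pi\pi(z)\le(\ell+1)^m$. Therefore
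$$\mathbb E[M_\ell|K]\le B^{K+g+1}\beta^\ell(\ell+1)^m.$$
Given $K$, stage 3 lasts more than $2\ell$ steps with probability at most
$$2^{-\ell}+\frac2\lambda\sum_{i>\ell}\mathbb E[M_i|K].$$
Choose $\delta>0$ with $B^\delta\beta<1$. This bound is exponentially small in $\ell$ for $K\le\delta\ell$, and so is $\mathbb P(K>\delta\ell)$. The return time thus has an exponential moment. For fixed $K$ and large $\ell$, both $M_\ell$ and $M_{\ell+1}$ are at most $\lambda/2$ with positive probability. Two consecutive return times are then possible, so the chain is aperiodic.

*Observation 2: Both $x^\pi$ and $V^\pi(o)$ lie in $[h(\pi),h(\pi)+\Delta]$.* Starting from $o$, there is no reward and no return at times $1,\dots,g$. Hence
$$\frac{A^\pi}{\nu(o)}=1-(\gamma-\beta)\sum_{k\ge1}\beta^{k-1}P_\pi^k(o,o)\in[1-\epsilon_0,1],$$
while $b^\pi/\nu(o)$ and $V^\pi(o)$ lie in $[h(\pi),h(\pi)+\epsilon_0]$. The observation and well-posedness follow from (3).

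*Observation 3: Infinitely often, one bonus dominates the estimates.* Let $t_1<t_2<\cdots$ be the visits to $o$, and put $n=t_{N+1}$. The trace vanishes before $t_1$. Let $W_j^\pi\le\lambda/2$ be the product of the factors $\beta\rho_t$ over excursion $j$. Since $e_{t_1}=1$ and $e_{t_{j+1}}=1+W_j^\pi e_{t_j}$, we have $1\le e_{t_j}\le2$. Excursion $j$ contributes $e_{t_j}(1-W_j^\pi/\lambda)$ to $nA_n^\pi$, so
$$N/2\le nA_n^\pi\le2N.$$
It contributes $e_{t_j}(\rho_{t_j}r_{t_j}+G_j^\pi)$ to $nb_n^\pi$, where
$$G_j^\pi=\beta^{K+g}\,\frac{\pi(\alpha)\,\pi(z_\alpha)}{\pi_b(\alpha)\,\pi_b(z_\alpha)}$$
if the bonus is paid, and $G_j^\pi=0$ otherwise.

The variables $G_j=\sup_\pi G_j^\pi$ are i.i.d. and finite. They have infinite mean by (4) and the choice of $\mathcal G$. Lemma 3, applied to $B+G_j$, shows that $NB+\sum_{j<N}G_j\le G_N/32$ for infinitely many $N$. For these $N$ and all $\pi$,
$$\frac{G_N^\pi}{2N}\le x_n^\pi\le\frac4N\Big(G_N^\pi+\frac{G_N}{32}\Big).\tag{5}$$

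To finish, fix such an $N$ and let $\alpha\in\mathcal G$ be the prefix of excursion $N$. If $x_n^\pi\ge\frac12\sup_{\pi'}x_n^{\pi'}$, then (5) gives $G_N^\pi\ge G_N/32>0$. Consequently
$$\pi(\alpha)\pi(z_\alpha)\ge\tfrac1{32}\pi_\alpha(\alpha)\pi_\alpha(z_\alpha)\ge\tfrac1{64}\pi(\alpha)\pi_\alpha(z_\alpha).$$
Cancel $\pi(\alpha)>0$ and take logarithms. By (3) and (4),
$$g\,\mathrm{KL}\big(Q_\alpha\|\pi(\cdot|y^*)\big)\le g\,\mathrm{KL}\big(Q_\alpha\|\pi_\alpha(\cdot|y^*)\big)+\log64\le2g\Delta^2.$$
Pinsker's inequality gives $|\pi(a^*|y^*)-Q_\alpha(a^*)|\le\Delta$. For either choice of $\mathcal G$, it follows that $h(\pi)\le h(\pi^*)-2\Delta$. Observation 2 completes the proof. ∎

### 3.4 Convergence Analysis Below the Threshold

To obtain a rate, we also need a bound on the ordinary statistical complexity of the class.

⊛ **Assumption (A3)** *There is $d<\infty$ such that, for every finitely supported distribution $Q$ on $\mathbb A\times\mathbb Y$ and every $\epsilon\in(0,1)$, the class $\Pi$ has an $\epsilon$-net in $L^1(Q)$ of size at most $(2/\epsilon)^d$.*

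This holds for VC-subgraph classes [15, Theorem 2.6.7]. It also holds for every Gibbs class. Indeed,
$$\pi_w(a|y)=\Big(1+\sum_{a'\ne a}(1/l_{a'}-1)\Big)^{-1},\qquad l_{a'}=\big(1+e^{w^\top(y_{a'}-y_a)}\big)^{-1}.$$
This expression is 1-Lipschitz in each $l_{a'}$, and the $l_{a'}$ range over VC-subgraph classes.

Suppose that $\beta\sigma<1$, and define
$$\kappa\triangleq\sup\{p\in[1,2]:\beta^p\sigma_p<1\}.$$
Since $\sigma_p\le B^{p-1}\sigma$, we have $\kappa>1$. By Hölder's inequality $\log Z_{k,p}$ is convex in $p$, and by Theorem 1 so is $\log\sigma_p$. Hence $\beta^p\sigma_p<1$ on $[1,\kappa)$ and $\beta^p\sigma_p>1$ on $(\kappa,2]$.

**Theorem 4.** *Suppose that $\gamma\lambda\sigma<1$ and that (A3) holds.*

*(i) Let $p\in(1,2]$ satisfy $\beta^p\sigma_p<1$. In every environment with mixing time $T$, and for all $n\ge2$,*
$$\mathbb E\Big[\max_{j\le n}j\,\mathcal E_j\Big]\le c\,T^{1-1/p}\,n^{1/p}\log n,\tag{6}$$
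*where $c$ depends only on $\Pi,\pi_b,\beta,p$ and $k_1$. If the environment is also well posed, then for every $\eta<1-1/\kappa$, almost surely,*
$$\sup_{\pi\in\Pi}\|x_n^\pi-x^\pi\|=O(n^{-\eta}).\tag{7}$$

*(ii) For every $\eta>1-1/\kappa$, there is a geometrically mixing, well-posed environment in which (7) fails with positive probability.*

*Proof:* (i) By (2), we have $\max_{j\le n}j\mathcal E_j\le\sum_k\beta^k(\Xi_k+2k)$, where
$$\Xi_k=\max_{j\le n}\sup_\pi\Big\|\sum_{t<j}(F_{t,k}^\pi-\mathbb EF_{0,k}^\pi)\Big\|.$$
We bound $\Xi_k$ by blocking, as in [19]. Put $H=2B^{k+1}$ and $\ell=k+1+\lceil T\log(4Hn^2)\rceil$. Divide the times $t<n$ into residue classes modulo $\ell$, and consider a class of size $N\ge1$.

By the Markov property and induction, the joint law of its windows is within total variation distance $2Ne^{-(\ell-k-1)/T}$ of the product law. The maximal centred sum over the class is at most $2HN$. Replacing the windows by independent copies therefore changes its expectation by at most $1$.

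For independent windows, symmetrize with independent random signs, at the cost of a factor $2$. Telescoping the products of ratios gives
$$\|F_{t,k}^\pi-F_{t,k}^{\pi'}\|\le H\sum_{i=t}^{t+k}\big|\pi(a_i|\psi(s_i))-\pi'(a_i|\psi(s_i))\big|.$$
Apply (A3) to the empirical distribution of the $N(k+1)$ action–context pairs, with $\epsilon=1/(HN(k+1))$. At an additive cost of $1$, the supremum becomes a maximum over a net.

The number of choices of net point, matrix entry and partial sum has logarithm at most $c(k+\log n)$. The sub-Gaussian maximal inequality therefore bounds the expectation over the signs by
$$1+c\sqrt{k+\log n}\,\Big(\sum_t\bar\rho_{t,k}^{\,2}\Big)^{1/2}\le1+c\sqrt{k+\log n}\,\Big(\sum_t\bar\rho_{t,k}^{\,p}\Big)^{1/p},$$
where the sums run over the class. By Jensen's inequality, Lemma 2 and $Z_{k,p}\ge1$, the class contributes at most $c\sqrt{k+\log n}\,(NZ_{k,p})^{1/p}$ to $\mathbb E\Xi_k$.

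Over all classes, Hölder's inequality gives $\sum N^{1/p}\le\ell^{1-1/p}n^{1/p}$. Since $\ell\le cT(k+\log n)$ and $1-1/p\le1/2$,
$$\mathbb E\,\Xi_k\le c\,(k+\log n)\,T^{1-1/p}(nZ_{k,p})^{1/p}.$$
Theorem 1 and $\beta\sigma_p^{1/p}<1$ allow us to sum over $k$, which proves (6). Markov's inequality and the Borel–Cantelli lemma along powers of two give $\mathcal E_n=O(n^{1/p-1}\log^3n)$ almost surely. This implies (7).

(ii) We may assume $\eta<1$. Suppose first that $\kappa<2$. Choose $p\in(\kappa,2]$ with $1-\eta<1/p$, and $\zeta<1$ with $\zeta\beta^p\sigma_p>1$. Take the forest environment with $q_K\propto\zeta^K$ and with trees attaining at least half of $Z_{K,p}$. The excursion variable
$$Y=\beta^K\sup_\pi\frac{\pi(\omega|\tau_K)}{\pi_b(\omega|\tau_K)}$$
has $\mathbb EY^p=\infty$, so $Y_N>N^{1/p}$ infinitely often. At the end of excursion $N$, at a time $n\sim N/\nu(o)$, we have $\sup_\pi e_n\ge Y_N$.

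On the other hand, with $d_t=e_t(\rho_t-1)$,
$$\sum_{t<n}d_t=(1-\gamma)\,nA_n^\pi(x_n^\pi-x^\pi),\qquad e_{t+1}=1+\beta e_t+\beta d_t.$$
By Theorem 2, the $A_n^\pi$ are uniformly bounded. If (7) held, the first identity would give $\sup_\pi|d_n|=O(n^{1-\eta})$. The second would then give $\sup_\pi e_n=O(n^{1-\eta})$, a contradiction.

If $\kappa=2$, take two states $\pm1$ with a common context, drawn uniformly and independently at every step. Let $\phi\equiv1$ and $r_t=s_{t+1}$, and fix any $\pi$. Then $x^\pi=0$ and $A_n^\pi\to(1-\gamma)/(1-\beta)$. Given the actions, $nb_n^\pi$ is a weighted sum of independent signs, with variance
$$\sum_{t<n}\rho_t^2e_t^2\ge\frac1n\Big(\sum_{t<n}\rho_t\Big)^2\sim n.$$
By the Paley–Zygmund inequality, $\liminf_n\mathbb P(|b_n^\pi|\ge\frac12n^{-1/2})>0$. This event therefore occurs infinitely often with positive probability, which rules out (7) for $\eta>1/2$. ∎

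**Corollary 2.** *Under (A3), if $\sigma=1$, then the exponent $\kappa$ of $\Pi$ is the infimum of the exponents of its individual policies. Uniformity then costs nothing in the worst-case exponent.*

*Proof:* By Theorem 1(ii), $\sigma_p(\Pi)=\sup_{\pi\in\Pi}\sigma_p(\{\pi\})$. Thus every policy has exponent at least $\kappa$. If $p\in(\kappa,2]$, then $\beta^p\sigma_p(\{\pi\})>1$ for some $\pi$, whose exponent is therefore at most $p$. ∎

## 4 Illustrations

### 4.1 Deterministic Policies

For a deterministic class, every vector that is split with $p=1$ can be rounded up to a 0–1 vector. Hence $\sigma$ is an integer. If $\sigma\ge2$, the witnessing trees show that the Littlestone dimension is infinite. Conversely, a Littlestone tree of depth $k$ gives $Z_{k,1}\ge2^k$.

The critical value of $\gamma\lambda$ is therefore one of $1,\frac12,\dots,\frac1m$, and it equals $1$ exactly when the Littlestone dimension is finite. Threshold policies on an interval have VC dimension one and critical value $1/2$.

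### 4.2 Gibbs Policies

**Theorem 5.** *For the Gibbs class:*

*(i) If $\mathbb W$ is bounded, then $\sigma=1$.*

*(ii) If $\mathbb W=\mathbb R$, then $\sigma=\sum_{j=1}^m1/j$. For uniform $\pi_b$, we have $\sigma_p=m^{p-1}\sum_{j=1}^mj^{-p}$.*

*(iii) If $\mathbb W=\mathbb R^{k_2}$ with $k_2\ge2$, then $\sigma=m$. For uniform $\pi_b$, we have $\sigma_p=m^p$.*

*Proof:* In (i), the class is totally bounded in the supremum norm, so the proof of Corollary 1 applies. In (ii) and (iii), we may take $\pi_b$ uniform. Then $f_\pi=m^{p-1}\pi^p$, so for the lower bounds it suffices to find vectors that are split with $p=1$.

(ii) For $w\ge0$, the action with the $j$th largest feature has probability at most $1/j$. For $w\le0$, the same holds with the order reversed. Hence $Z_{k,p}\le2(m^{p-1}\sum_jj^{-p})^k$.

For the lower bound, number the actions $1,\dots,m$, fix $\epsilon>0$, and put $u(a)=e^{-\epsilon}/(a+\epsilon)$. Temporarily allow unbounded contexts. We claim that for each $k$ there is $\varrho_k\ge1$ such that the policies with $w\in[c,c\varrho_k]$ split $u$ to depth $k$, for every $c>0$. By rescaling contexts, one value of $c$ suffices.

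Take $\varrho_0=1$. Given $\varrho_k$, choose $\Lambda>1$ with $e^{-\epsilon\Lambda/\varrho_k}\le\epsilon/m$, and label the root by $y_a=-\Lambda^a$. Let
$$I_a=\big[\epsilon\Lambda^{-a}/\varrho_k,\ \epsilon\Lambda^{-a}\big].$$
For $w\in I_a$, we have $e^{wy_a}\ge e^{-\epsilon}$, while $e^{wy_i}\le1$ for $i\le a$ and $e^{wy_i}\le\epsilon/m$ for $i>a$. Thus $\pi_w(a|y)\ge u(a)$. Below action $a$, attach a tree of depth $k$ for the interval $I_a$. This proves the claim with $\varrho_{k+1}=\varrho_k\Lambda^{m-1}$.

Each tree is finite, so its contexts can be rescaled into $[-1,1]^m$, with $w$ rescaled inversely. Letting $\epsilon\to0$ proves (ii).

(iii) The upper bound is immediate. For the lower bound, associate $[0,1]$ with the root. At each node, divide the current interval into $m$ equal parts with midpoints $\mu_a$. Use the context $y_a=(\mu_a,-\mu_a^2/2,0,\dots,0)$, and associate part $a$ with child $a$.

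Given a word, let $\xi$ be the midpoint of its final interval and take $w=\Lambda(\xi,1,0,\dots,0)$. Then
$$w^\top y_a=\frac\Lambda2\big(\xi^2-(\xi-\mu_a)^2\big).$$
At every node on the path, the prescribed action is the unique maximizer, so its probability tends to one as $\Lambda\to\infty$. The class thus splits $(1-\epsilon,\dots,1-\epsilon)$ to every depth. ∎

### 4.3 Exegesis of the Illustrations

(1) With two actions and uniform behaviour, the theorems give the following guarantees. The last column assumes geometric mixing.

| Gibbs parameters | $\sigma$ | $\sigma_2$ | $\mathcal E_n\to0$ in every environment | $\mathbb E\mathcal E_n=O(n^{-1/2}\log n)$ |
|---|---|---|---|---|
| bounded set | $1$ | $\le2$ | always | if $\gamma\lambda<1/\sqrt2$ |
| $\mathbb R$ | $3/2$ | $5/2$ | iff $\gamma\lambda<2/3$ | if $\gamma\lambda<\sqrt{2/5}$ |
| $\mathbb R^2$ | $2$ | $4$ | iff $\gamma\lambda<1/2$ | if $\gamma\lambda<1/2$ |

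(2) Finite variance does not protect the search. Take the one-parameter class with $\gamma=0.99$ and $\lambda=0.7$. Then $2\beta^2<1$ and $\mathbb E\rho_{t,k}^2\le2^k$, so the second moments of the traces are bounded uniformly in $t$ and $w$. In well-posed, geometrically mixing environments, each policy is estimated at the rate $n^{-1/2}$ up to logarithms. Yet $\beta\sigma>1$, and by Theorem 3 the search over this one parameter is inconsistent in one such environment.

(3) Among behaviour policies satisfying (A1), the choice of $\pi_b$ affects the rate through $\sigma_p$, but it cannot move the threshold $1/\sigma$.

(4) The threshold belongs to the unmodified estimator. If the trace is cut at a fixed lag $K$, the proof of Theorem 2 gives uniform convergence for every class, to a limit within $2\beta^{K+1}/(1-\beta)$ of $[A^\pi,b^\pi]$. Other ways of bounding traces are studied in [20].

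## 5 Conclusion

Off-policy LSTD(λ) converges uniformly over a policy class in every ergodic environment exactly when $\gamma\lambda\sigma<1$. It does so for all discount factors and trace parameters exactly when the class has sublinear log-loss regret. Strictly above the threshold, maximizing the estimated objective is inconsistent in some environment. Below it, under (A3), the numbers $\sigma_p$ determine the worst-case rate, with a bound that does not depend on the number of states.

The counterexamples to convergence use countably many states, as Corollary 1 shows they must. At $\gamma\lambda\sigma=1$ uniform convergence fails, but we have not determined whether the maximizers must fail as well.
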